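# The Minimax Price of Solution Instability for Affine Plug-in Policies under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

Gupta, Huang, and Rusmevichientong tune denoisers for a linear optimization problem with $n$ uncertain costs using the *one-shot Variance Gradient Correction* (VGC). They bound its error through a quantity called solution stability, and they ask whether this dependence can be avoided. We answer their question for Gaussian noise and finite classes of affine plug-in policies that satisfy their scaling and semidefiniteness conditions.

Suppose there are $K\ge2$ policies, the failure probability is $\epsilon\le1/2$, and solution stability at step size $h$ is at most $Sh$. Put $\Lambda=\log(K/\epsilon)$. We show that the minimax uniform evaluation error and the minimax regret both have order $\min\{n,(nS\Lambda)^{1/3}\}$. This holds for large $n$ when $\max\{K,1/\epsilon\}\ge n$, $\Lambda$ is at most a small multiple of $n$, and $\sqrt{n\Lambda}\le S\le n^{3/2}/\log n$. The upper restriction on $S$ is unnecessary if $K\le1/\epsilon$.

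The lower bound applies to every procedure, and the one-shot VGC matches it whenever the rate is below $n$. When $S$ has order $n$ and $K$ is polynomial in $n$, the previous exponent $3/4$ thus improves to $2/3$, and stability alone cannot give a smaller one.

*Key words*: Decision-aware learning. Small-data, large-scale regime. Minimax lower bounds. Solution stability.

---

## 1. Introduction

A planner who has one noisy estimate of each of many costs will often smooth the estimates before optimizing. Choosing the smoother is difficult, because the same data both produce a decision and assess it. This paper studies how well that choice can be made.

More specifically, consider

$$\min_{x\in\mathcal X\subseteq[0,1]^n}\ \mu^\top x, \tag{1}$$

where $\mathcal X$ is known and we observe only $Z=\mu+\xi$. A plug-in policy $x(Z,\theta)$ solves Problem (1), possibly with a regularizer, after replacing $\mu$ by a denoised estimate. We want to estimate the true cost $\mu^\top x(Z,\theta)$ of each policy and to select a policy whose cost is nearly smallest.

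Gupta, Huang, and Rusmevichientong (2024b), henceforth GHR, propose the one-shot VGC for both tasks. In the Gaussian, affine setting that we study, their main error bound has the form

$$\text{solution stability at step size } h\ +\ \tilde O\!\left(\sqrt n/h\right). \tag{2}$$

Stability is roughly $nh$ for their quadratically regularized policies and their weakly-coupled problems, which leads to the rate $n^{3/4}$. In their Section 4.1, they argue that stability is a fundamental quantity. That argument is a Taylor expansion of their own estimator. It leaves open whether another procedure could do better, and whether (2) is the right trade-off.

We show that the right trade-off, over the parameter range in Theorem 2.3, is

$$\min_{0<h\le1}\Big\{\text{solution stability at step size } h\ +\ \sqrt{n\Lambda/h}\Big\},\qquad \Lambda=\log(K/\epsilon), \tag{3}$$

capped at $n$. The one-shot VGC achieves (3). Given only a bound on stability, no procedure improves on it by more than a constant factor.

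### 1.1. Our Contributions

All results concern Gaussian noise and finite affine classes satisfying Assumption 2.1.

1. We replace $\sqrt n/h$ in (2) by $\sqrt{n/h}$, for every compact feasible region (Theorem 3.1). One simulated perturbation per policy suffices, and the step size can be chosen from the data (Corollary 3.3).
2. We construct stable instances on which every selection rule has regret of order at least $\min\{n,(nS\Lambda)^{1/3}\}$ (Theorem 4.1). This determines the minimax error and regret up to absolute constants, under the restrictions in the abstract (Theorem 2.3). The conclusion extends to concave stability bounds (Remark 4.5).
3. We show that, without a stability assumption, a class of $n$ unregularized policies can force regret of order $n^{5/6}$ with probability $0.9$ (Corollary 5.1). For classes with $\log K\ge\sqrt n\log n$, we identify $(\log K)/n$ as the threshold level of quadratic regularization for sublinear regret (Corollary 5.2).

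### 1.2. Relationship to Prior Work

The closest work is GHR. The estimator, the definition of stability, and the split of the error into a finite-difference term and a replication term are theirs. Earlier corrections appear in Ito, Yabe, and Fujimaki (2018), Gupta and Rusmevichientong (2021), and Gupta, Huang, and Rusmevichientong (2024a). The last of these obtains error $\tilde O(n^{2/3})$ for separable plug-ins on problems weakly coupled by variables, by exploiting that structure. Gupta and Huang (2024) use one-sided finite differences in a large-sample setting. We know of no earlier lower bound indexed by solution stability.

A related literature estimates risk in the normal means problem. Tian (2020) and Oliveira, Lei, and Tibshirani (2021) add and subtract noise of variance $h$, and the scale $h^{-1/2}$ is familiar from that construction. Their estimators are unbiased for the risk at an inflated noise level, whereas we estimate the realized cost of the original decision. Bellec and Zhang (2021) bound the variance of Stein corrections for differentiable procedures.

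Minimax bounds are known for adaptive data analysis (Wang, Lei, and Fienberg, 2016). They are also known for linear stochastic optimization and policy learning with growing samples (Yang and Yuan, 2026; Barnhard, Opocher, and Singh, 2026). These models and benchmarks differ from ours.

Our tools have classical origins. The upper bound combines the Maurey–Pisier rotation argument (Pisier, 1986) with a Gaussian change of variables of the kind treated by Üstünel and Zakai (2000). The lower bound uses random coding with an information-density threshold (Shannon, 1957) and the converse argument of Verdú and Han (1994). It also uses the square-root fluctuations of the information density, which underlie channel dispersion (Polyanskiy, Poor, and Verdú, 2010). The new step is to build a *stable* plug-in policy that is profitable only when the data cannot confirm that it is.

## 2. Model

Let $Z=\mu+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is known and $\|\Sigma\|\le\kappa^2$. Unsubscripted norms are Euclidean or operator norms. The set $\mathcal X\subseteq[0,1]^n$ is nonempty and compact.

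### 2.1. Policy Classes

Given a continuous regularizer $\phi$ and a weight $\rho\ge0$, define

$$V(t,\rho)=\min_{x\in\mathcal X}\ t^\top x+\rho\sum_{i=1}^n\phi(x_i).$$

Let $\hat x(t,\rho)$ be a minimizer chosen by a fixed measurable rule. For $\theta$ in a set $\Theta$ of size at most $K$, define

$$T(Z,\theta)=L_\theta Z+l_\theta,\qquad x(Z,\theta)=\hat x(T(Z,\theta),\rho_\theta).$$

We impose the following conditions throughout. They come from GHR's Assumptions 6.2 and 6.4.

**Assumption 2.1 (Scaled, Semidefinite Plug-ins)** *For each $\theta\in\Theta$, $\|L_\theta\|\le1$ and $L_\theta\Sigma+\Sigma L_\theta^\top\succeq0$.*

GHR's *solution stability* is

$$\mathsf{SS}(\xi,h,\theta)=\Big|\xi^\top\big(\hat x(T(Z,\theta),\rho_\theta)-\hat x(T(Z,\theta)+h\xi,\rho_\theta)\big)\Big|.$$

Smaller values indicate a more stable policy. An *instance* is a feasible region together with a policy class.

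**Definition 2.2 (Stable Instance)** *An instance is $(S,\epsilon)$-stable if, for every $\mu\in[-1,1]^n$, with probability at least $1-\epsilon/2$,*

$$\mathsf{SS}(\xi,h,\theta)\le Sh\qquad\text{for all }h\in(0,1]\text{ and }\theta\in\Theta.$$

### 2.2. A Minimax Benchmark

As in GHR, the oracle chooses $\theta^{OR}\in\arg\min_\theta\mu^\top x(Z,\theta)$. The *uniform error* of estimates $\hat v_\theta$ and the *regret* of a selection $\hat\theta$ are, respectively,

$$\max_{\theta\in\Theta}\big|\hat v_\theta-\mu^\top x(Z,\theta)\big|\qquad\text{and}\qquad\mu^\top x(Z,\hat\theta)-\mu^\top x(Z,\theta^{OR}).$$

Procedures know the instance, may randomize, and have unlimited computing power.

For minimax statements and lower bounds, take $\Sigma=I$. Given an instance, consider the infimum of all $u$ for which some estimator has uniform error at most $u$, with probability at least $1-\epsilon$, at every $\mu\in[-1,1]^n$. This is a minimax quantile (cf. Ma, Verchand, and Samworth, 2024). Let $\mathsf{Err}$ be its supremum over $(S,\epsilon)$-stable instances with at most $K$ policies. Define $\mathsf{Reg}$ in the same way using regret. Finally, write

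$$\Lambda=\log(K/\epsilon),\qquad r=\min\{n,(nS\Lambda)^{1/3}\}.$$

**Theorem 2.3 (Minimax Error and Regret)** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Suppose*

$$n\ge n_0,\quad K\ge2,\quad 0<\epsilon\le\tfrac12,\quad\max\{K,1/\epsilon\}\ge n,\quad\Lambda\le c_0n,\quad S\ge\sqrt{n\Lambda}.$$

*If either $S\le n^{3/2}/\log n$ or $K\le1/\epsilon$, then*

$$c_0\,r\ \le\ \mathsf{Reg}\ \le\ 2\,\mathsf{Err}\ \le\ 18\,r.$$

Sections 3 and 4 develop the upper and lower bounds. Proofs are in the appendices.

## 3. A Sharper Bound for the One-Shot VGC

Draw $\delta_h\sim\mathcal N\big(0,\,h(L_\theta\Sigma+\Sigma L_\theta^\top)+h^2\Sigma\big)$ independently of $Z$. The one-shot VGC is

$$D(Z,\theta,h)=\frac1h\,\mathbb E\big[V(T(Z,\theta)+\delta_h,\rho_\theta)-V(T(Z,\theta),\rho_\theta)\mid Z\big].$$

The corresponding cost estimate is $\hat v_\theta(h)=Z^\top x(Z,\theta)-D(Z,\theta,h)$.

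**Theorem 3.1 (Estimation Error of the One-Shot VGC)** *Fix $\mu\in\mathbb R^n$, $h\in(0,1]$ and $\epsilon\in(0,1)$, and set*

$$E_h=\pi\kappa\sqrt{\frac{2n\log(2K/\epsilon)}{h}}.$$

*With probability at least $1-\epsilon$, simultaneously for all $\theta\in\Theta$,*

$$-E_h\ \le\ \hat v_\theta(h)-\mu^\top x(Z,\theta)\ \le\ \mathsf{SS}(\xi,h,\theta)+E_h.$$

*The same holds if the expectation defining $D$ is replaced by the average over any fixed number of draws of $\delta_h$, including a single draw.*

The VGC substitutes $T+\delta_h$ for the unobservable $T+h\xi$. GHR concentrate the two optimal values separately around their common mean. However, the two cost vectors are also highly correlated, so most of their fluctuations cancel. The next lemma quantifies this cancellation. It does not require an exchangeable pair, which matters when $L_\theta\Sigma$ is not symmetric.

**Lemma 3.2 (Identically Distributed Gaussian Pairs)** *Let $Y,Y'$ be jointly Gaussian and identically distributed, with $\|\mathrm{Cov}(Y-Y')\|\le\sigma^2$. Let $f$ be $R$-Lipschitz and either convex or concave. Then, for all $\lambda\in\mathbb R$,*

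$$\mathbb E\,e^{\lambda(f(Y)-f(Y'))}\le\exp\big(\pi^2\lambda^2\sigma^2R^2/8\big).$$

Stability enters only one side of Theorem 3.1. This allows a choice of step size in the spirit of Lepskii (1991).

**Corollary 3.3 (Data-Driven Step Size)** *Let $\mathcal H=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$, and define $E_h$ with $K|\mathcal H|$ in place of $K$. Let $\hat\theta$ minimize $\min_{h\in\mathcal H}\{\hat v_\theta(h)+E_h\}$. With probability at least $1-\epsilon$, its regret is at most*

$$\min_{h\in\mathcal H}\big\{\mathsf{SS}(\xi,h,\theta^{OR})+2E_h\big\}.$$

This rule does not need to know $S$, and its guarantee involves only the stability of the oracle's policy.

## 4. Dependence on Solution Stability Is Unavoidable

**Theorem 4.1 (Lower Bounds for All Procedures)** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Suppose $n\ge n_0$, $0<\epsilon\le1/2$, $\Lambda\le c_0n$ and $S\ge\sqrt{n\Lambda}$. In each case below there is an instance with convex $\mathcal X$, diagonal $L_\theta$ and a quadratic regularizer such that, for every $\mu\in[-1,1]^n$,*

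$$\mathbb P\Big(\mathsf{SS}(\xi,h,\theta)\le\min\{Sh,r\}\ \text{ for all }h\in(0,1],\ \theta\in\Theta\Big)\ge1-\epsilon/2. \tag{4}$$

*i) If $K\ge\max\{n,1/\epsilon\}$ and $S\le n^{3/2}/\log n$, the instance has at most $K$ policies. Every selection rule has, at some $\mu\in[-1,1]^n$, regret at least $c_0r$ with probability at least $0.9$.*

*ii) If $1/\epsilon\ge\max\{n,K\}$, the instance has two policies. Every selection rule has, at some $\mu\in[-1,1]^n$, regret at least $c_0r$ with probability greater than $\epsilon$. The same bound holds for the error of estimating the cost of one of these policies alone.*

### 4.1. A Heuristic Derivation

We first describe the idea informally. Hide a codeword of length $d$ in the cost vector, at the noise level where decoding just becomes possible. Spread it over a constant fraction of the $n$ coordinates, so that guessing it is worth about $\sqrt{nd}$.

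Split the codebook into $e^{O(\gamma)}$ bins, and give each bin a policy that searches only within it. The true codeword can lead its own bin by a log-likelihood margin $\gamma$ while remaining implausible in the full codebook. The policy for that bin then finds the codeword, and the oracle selects that policy. A selection rule cannot tell which bin is the right one.

A perturbation $h\xi$ moves log-likelihoods by about $hd$. The margin $\gamma$ therefore lets us regularize until $S$ is about $\sqrt{nd}\cdot d/\gamma$. Eliminating $d$ gives $\sqrt{nd}\approx(nS\gamma)^{1/3}$, and the class size permits $\gamma\approx\Lambda$.

Two difficulties remain. First, the true log-likelihood fluctuates by $\sqrt d$, so it may rarely fall in the required window. We therefore hide several independent codewords in orthogonal subspaces. Second, some of those codewords will be easy to decode, and a selection rule could simply use one of them. We remove this possibility by arranging that a policy pays a penalty whenever its evidence is strong.

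### 4.2. The Codebook

Fix $\eta=1/100$ and $\beta=\eta/4$. Consider $y=\beta s+g$, where $s\in\{\pm1\}^d$ and $g\sim\mathcal N(0,I_d)$. Let $q$ be the density of $y$ when $s$ is uniform on $\{\pm1\}^d$. The density of $y$ given $s=c$ is $e^{\imath(c,y)}q(y)$, where

$$\imath(c,y)=\beta c^\top y-\Psi(y),\qquad\Psi(y)=\sum_{i=1}^d\log\cosh(\beta y_i).$$

Let $I_\beta=\mathbb E[\beta U-\log\cosh(\beta U)]$ for $U\sim\mathcal N(\beta,1)$. This is a relative entropy between distinct distributions, so $I_\beta>0$. Also $I_\beta\le\beta^2$.

**Lemma 4.2 (Binned Codebook)** *Let $\gamma$ exceed a sufficiently large absolute constant. Let $d\ge10\gamma/I_\beta$ and $1\le B\le\lceil e^{6\gamma}\rceil$ be integers, and put $N=\lceil4\sqrt d/\gamma\rceil$. There exist $\tau\in[0,d/2]$ and disjoint bins $\mathcal C_1,\dots,\mathcal C_B\subseteq\{\pm1\}^d$ of common size $M_0\in[\frac12e^{\tau-2\gamma},e^{\tau-2\gamma}]$ whose union $\mathcal C$ has the following properties.*

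*i) Distinct codewords satisfy $|c^\top c'|\le\eta d$.*

*ii) Call $s$ **remote** if $|s^\top c|\le\eta d$ for all $c\in\mathcal C$. A uniform $s\in\{\pm1\}^d$ is remote with probability at least $1-e^{-\eta^2d/4}$.*

*iii) For $c\in\mathcal C_a$, define*

$$G_c=\big\{y:\ \|y\|\le4\sqrt d,\ \ \tau\le\imath(c,y)\le\tau+\gamma,\ \ \imath(c',y)\le\tau-\gamma\ \ \forall c'\in\mathcal C_a\setminus\{c\}\big\}.$$

*If $s$ is uniform on $\mathcal C$, then $\mathbb P(y\in G_s)\ge1/(2N)$.*

### 4.3. The Hard Instance

Fix such a codebook with $d\le n/48$. Let $b$ be the power of two satisfying $n/4<db\le n/2$. Choose $k<b$ orthogonal vectors $w_1,\dots,w_k\in\{\pm1\}^b$, each summing to zero. Nonconstant rows of the Sylvester–Hadamard matrix will do. The policy set is

$$\Theta=\{0\}\cup\{(j,a):1\le j\le k,\ 1\le a\le B\}.$$

Each policy has a menu of *options* $(u,f,p)$, consisting of a direction $u\in[-1,1]^d$, a fee $f$ and a penalty $p$. Policy $0$ has the single option $(0,0,-1/4)$. For each $c\in\mathcal C_a$, policy $(j,a)$ can either

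- *commit* to $c$, which is the option $(c,\,0,\,1)$; or
- *hedge* on $c$, which is any option $\big(\frac{c+v}2,\ \frac{H(v)-\tau-2\gamma}2,\ 0\big)$ with $v\in[-1,1]^d$ and $\|v\|\le\eta\sqrt d$.

Here

$$H(v)=\sum_{i=1}^d\Big(\tfrac{1+v_i}2\log(1+v_i)+\tfrac{1-v_i}2\log(1-v_i)\Big)\in[0,d\log2],$$

so every fee satisfies $|f|\le d$.

Fix a scale $\alpha\in(0,1]$ and a large constant $\Gamma$. The table below maps an option of policy $\theta$ to a point in $[0,1]^n$. It also defines the plug-in, and a family of true costs indexed by $s_1,\dots,s_k\in\{\pm1\}^d$. Scalars are repeated across their group of coordinates.

| Group | Size | Decision | True cost $\mu$ | Plug-in $T(Z,\theta)$ |
|---|---|---|---|---|
| Signal | $d\times b$ array | $\frac12-\frac\alpha2uw_j^\top$ | $\frac\beta{\sqrt b}\sum_{i=1}^ks_iw_i^\top$ | $Z$ |
| Penalty | $n_1=\lceil n/8\rceil$ | $\frac12+\frac\alpha2p$ | $\beta d\sqrt b/n_1$ | $0$ |
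| Fee | $1$ | $\frac12+\frac{\alpha f}{2d}$ | $0$ | $d\sqrt b/\beta$ |
| Tag | the rest | $\frac12+\frac12\zeta_\theta$ | $0$ | $-\Gamma\zeta_\theta$ |

The tags $\zeta_\theta$ are distinct sign vectors. There are at least $n/4$ tag coordinates, so $|\Theta|\le2^{n/4}$ suffices.

Let $\mathcal X_\theta$ be the convex hull of the points belonging to $\theta$, and let $\mathcal X$ be the convex hull of all the points. All policies use

$$\phi(x)=\tfrac12\big(x-\tfrac12\big)^2,\qquad\rho=\frac{\gamma\sqrt b}{\alpha n}.$$

They share one diagonal matrix $L$ with entries in $\{0,1\}$, so Assumption 2.1 holds.

**Lemma 4.3 (Stability of the Hard Instance)** *For sufficiently large $\Gamma$, the following hold.*

*i) If $\|Z\|_\infty\le n+1$, then $x(Z,\theta)\in\mathcal X_\theta$ for every $\theta$.*

*ii) For every $\mu\in[-1,1]^n$, with probability at least $1-ke^{-d}-2ne^{-n^2/2}$,*

$$\mathsf{SS}(\xi,h,\theta)\le\alpha\sqrt{nd}\,\min\{18dh/\gamma,\ 3\}\qquad\text{for all }h\in(0,1],\ \theta\in\Theta.$$

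Let $y_j=Z^{\rm sig}w_j/\sqrt b$, where $Z^{\rm sig}$ is the signal array of $Z$. Under the costs in the table, $y_j=\beta s_j+g_j$ with independent standard Gaussian vectors $g_j$. The orthogonal remainder of $Z$ is independent of the $g_j$, and its law does not depend on the $s_j$.

A point $x\in\mathcal X_{(j,a)}$ corresponds to a mixture $(u,f,p)$ of options. Substituting from the table gives

$$T(Z,\theta)^\top x=\text{constant}-\frac{\alpha\sqrt b}{2\beta}\underbrace{\big(\beta u^\top y_j-f\big)}_{\text{Score}}, \tag{5}$$

$$\mu^\top x=\tfrac12\beta d\sqrt b-\Delta\underbrace{\big(u^\top s_j/d-p\big)}_{\text{Payoff}},\qquad\Delta=\tfrac12\alpha\beta d\sqrt b. \tag{6}$$

Thus a policy pursues a high score, while its true cost is determined by its payoff. The point in $\mathcal X_0$ has payoff $1/4$.

**Lemma 4.4 (Payoffs)** *Fix $Z$ with $\|Z\|_\infty\le n+1$ and a policy $\theta=(j,a)$. Let $P_\theta(s)$ be the payoff that the decision $x(Z,\theta)$ earns if $s_j=s$.*

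*i) If $c\in\mathcal C_a$ and $y_j\in G_c$, then $P_\theta(c)\ge0.47$.*

*ii) If $s$ is remote, then $P_\theta(s)\le0.01$.*

*iii) At most four codewords $c\in\mathcal C$ have $P_\theta(c)>1/4$, and each of them satisfies $\imath(c,y_j)<\tau+3\gamma$.*

*This lemma and Lemma 4.3(i) remain true if $\rho$ is replaced by any smaller nonnegative weight.*

Part (i) gives the oracle a profitable policy. Part (iii) says that a policy can beat policy $0$ only on a few codewords, none of which has strong support in the data.

**Remark 4.5 (Other Stability Bounds)** Replace $Sh$ in Definition 2.2 by a continuous, concave, nondecreasing function $\omega:[0,1]\to\mathbb R_+$ with $\omega(1)\ge\sqrt{n\Lambda}$. Let $h_*$ solve $\omega(h_*)=\sqrt{n\Lambda/h_*}$, and put $S=\omega(h_*)/h_*$. Then $(nS\Lambda)^{1/3}=\omega(h_*)$, and concavity and monotonicity give $\min\{Sh,r\}\le\omega(h)$. Hence the instances in Theorem 4.1 satisfy the new bound, while Theorem 3.1 applies at $h_*$. Whenever this $S$ satisfies the conditions of Theorem 2.3, both minimax quantities have order $\min\{n,\omega(h_*)\}$. This is the trade-off (3).

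## 5. Consequences for Regularized and Unregularized Policies

We first revisit two settings from GHR, under Assumption 2.1 and with polynomially many policies.

- For convex $\mathcal X$ and a quadratic regularizer of weight $\rho\le1$, their Lemma 5.1 gives $\mathsf{SS}\le h\|\xi\|^2/\rho$. Theorem 3.1 improves their rate $\tilde O_p(n^{3/4}\rho^{-1/2})$ to $\tilde O_p(n^{2/3}\rho^{-1/3})$.
- For block-decoupled problems with bounded block size and column sparsity, their Lemma 6.5 gives $\mathsf{SS}=\tilde O_p(nh+\sqrt n)$ under its hypotheses. Taking $h=n^{-1/3}$ improves $\tilde O_p(n^{3/4})$ to $\tilde O_p(n^{2/3})$.

Theorem 2.3 shows that any further improvement must use information beyond the stability bound. Such information can help. For example, differentiability permits a Stein correction. At the other extreme, error of order $\sqrt n$ is unavoidable even for $\mathcal X=\{\mathbf 1\}$, where the target is $\sum_i\mu_i$. The $n^{1/4}$ rate in GHR's Corollary 5.3(i) therefore needs the additive $\sqrt n$ term that is present in their Theorem 5.2.

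Next, the rate $n^{3/4}$ cannot extend to all feasible regions, whichever method is used.

**Corollary 5.1 (No Stability Assumption)** *For all large $n$, there is an instance with convex $\mathcal X$ and at most $n$ unregularized policies with diagonal $L_\theta$ on which every selection rule has, at some $\mu\in[-1,1]^n$, regret at least $c_0n^{5/6}$ with probability at least $0.9$.*

Finally, we determine how much regularization a large class requires.

**Corollary 5.2 (Necessary Regularization)** *Let $\Sigma=I$, $\phi(x)=\frac12(x-\frac12)^2$, $n$ be large, and $\sqrt n\log n\le\log K\le c_0n/2$. Consider instances with convex $\mathcal X$, at most $K$ policies, and a common weight $\rho\in(0,1]$.*

*i) Selection by the one-shot VGC, with a suitable step size, has regret $O_p\big(n\,(\log K/(n\rho))^{1/3}\big)$.*

*ii) For $\rho=(\log K)/n$, there is an instance on which every rule has, at some $\mu\in[-1,1]^n$, regret at least $c_0n$ with probability at least $0.9$.*

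## 6. Conclusion

In the Gaussian, affine model and the parameter range of Theorem 2.3, solution stability determines the worst-case difficulty of both evaluating and selecting policies. This confirms GHR's belief that stability is fundamental. It also shows that their estimator is minimax optimal there, with a better rate than their analysis gave.

Several cases remain open. We do not determine the rate for a single policy at constant confidence. Nor do we determine it for polynomial-size classes at constant confidence when $S$ is much larger than $n^{3/2}/\log n$. Our upper bound also does not cover nonlinear plug-ins or non-Gaussian noise.

## References

Barnhard, H., G. Opocher, and R. Singh (2026). "Stable Policy Learning". arXiv:2609.19418.

Bellec, P. C. and C.-H. Zhang (2021). "Second-order Stein: SURE for SURE and other applications in high-dimensional inference". In: *The Annals of Statistics* 49.4.

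Gupta, V. and M. Huang (2024). "Decision-Focused Learning with Directional Gradients". In: *Advances in Neural Information Processing Systems*. arXiv:2402.03256.

Gupta, V., M. Huang, and P. Rusmevichientong (2024a). "Debiasing in-sample policy performance for small-data, large-scale optimization". In: *Operations Research* 72.2.

Gupta, V., M. Huang, and P. Rusmevichientong (2024b). "Decision-Aware Denoising". Working paper.

Gupta, V. and P. Rusmevichientong (2021). "Small-data, large-scale linear optimization with uncertain objectives". In: *Management Science* 67.1.

Ito, S., A. Yabe, and R. Fujimaki (2018). "Unbiased objective estimation in predictive optimization". In: *International Conference on Machine Learning*.

Lepskii, O. V. (1991). "On a problem of adaptive estimation in Gaussian white noise". In: *Theory of Probability and Its Applications* 35.3.

Ma, T., K. A. Verchand, and R. J. Samworth (2024). "High-probability minimax lower bounds". arXiv:2406.13447.

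Oliveira, N. L., J. Lei, and R. J. Tibshirani (2021). "Unbiased Risk Estimation in the Normal Means Problem via Coupled Bootstrap Techniques". arXiv:2111.09447.

Pisier, G. (1986). "Probabilistic methods in the geometry of Banach spaces". In: *Probability and Analysis*. Lecture Notes in Mathematics 1206.

Polyanskiy, Y., H. V. Poor, and S. Verdú (2010). "Channel coding rate in the finite blocklength regime". In: *IEEE Transactions on Information Theory* 56.5.

Shannon, C. E. (1957). "Certain results in coding theory for noisy channels". In: *Information and Control* 1.1.

Tian, X. (2020). "Prediction error after model search". In: *The Annals of Statistics* 48.2.

Üstünel, A. S. and M. Zakai (2000). *Transformation of Measure on Wiener Space*. Springer.

Verdú, S. and T. S. Han (1994). "A general formula for channel capacity". In: *IEEE Transactions on Information Theory* 40.4.

Wang, Y.-X., J. Lei, and S. E. Fienberg (2016). "A Minimax Theory for Adaptive Data Analysis". arXiv:1602.04287.

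Yang, H. and M. Yuan (2026). "Geometry, Local Minimax Risk, and the Limits of Sample Average Approximation in Linear Stochastic Optimization". arXiv:2611.25007.

---

## Appendix A: Section 3 Proofs

### A.1. An Auxiliary Lemma

**Lemma A.1 (Rotational Derivatives of Convex Functions)** *Let $F:\mathbb R^m\to\mathbb R$ be convex and twice continuously differentiable. Let $\Omega$ be skew-symmetric, with $\|\Omega\nabla F\|\le a$ everywhere. If $w\sim\mathcal N(0,I_m)$, then for all $\lambda\in\mathbb R$,*

$$\mathbb E\exp\big(\lambda\langle\Omega w,\nabla F(w)\rangle\big)\le e^{\lambda^2a^2/2}.$$

*Proof.* Define $\Phi(w)=w+\lambda\Omega\nabla F(w)$. We first show that $\Phi$ is injective. Suppose $\Phi(w)=\Phi(w')$, and let $z=\nabla F(w)-\nabla F(w')$. Then $w-w'=-\lambda\Omega z$, so $\langle w-w',z\rangle=0$. This inner product is the sum of the two nonnegative quantities

$$F(w')-F(w)-\langle\nabla F(w),w'-w\rangle\quad\text{and}\quad F(w)-F(w')-\langle\nabla F(w'),w-w'\rangle.$$

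Both therefore vanish. In particular, $w'$ minimizes $F(\cdot)-\langle\nabla F(w),\cdot\rangle$. Hence $z=0$ and $w=w'$.

Next, with $Q=\nabla^2F(w)\succeq0$,

$$\det\nabla\Phi(w)=\det(I+\lambda\Omega Q)=\det(I+\lambda Q^{1/2}\Omega Q^{1/2})\ge1.$$

The inequality holds because the nonzero eigenvalues of a real skew-symmetric matrix come in conjugate imaginary pairs.

Let $\varphi$ be the standard Gaussian density. Changing variables gives

$$1\ge\int\varphi(\Phi(w))\det\nabla\Phi(w)\,dw\ge\int\varphi(w)\exp\Big(\lambda\langle\Omega w,\nabla F(w)\rangle-\frac{\lambda^2a^2}2\Big)dw.\qquad\square$$

### A.2. Proof for Lemma 3.2

By changing sign and translating, we may assume that $f$ is convex and that $Y,Y'$ are centered. We may also assume that $f$ is smooth. Indeed, mollification preserves convexity and the Lipschitz constant, and it converges uniformly.

Write $Y=A_1w$ and $Y'=A_0w$ for a standard Gaussian vector $w$, with the last column of both matrices equal to zero. Since $A_1A_1^\top=A_0A_0^\top$, the map $A_0^\top z\mapsto A_1^\top z$ is a well-defined isometry between the row spaces. Extending it gives an orthogonal $U$ with $A_1=A_0U$. Changing the sign of the last row of $U$ preserves this identity, so we may take $\det U=1$.

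Then $U=e^\Omega$ for a skew-symmetric $\Omega$ with rotation angles in $[-\pi,\pi]$. On a plane with angle $\vartheta$, the matrices $\Omega\Omega^\top$ and $(U-I)(U-I)^\top$ act as $\vartheta^2$ and $4\sin^2(\vartheta/2)$. Consequently,

$$A_0\Omega\Omega^\top A_0^\top\preceq\frac{\pi^2}4A_0(U-I)(U-I)^\top A_0^\top=\frac{\pi^2}4\mathrm{Cov}(Y-Y').$$

Thus the convex function $F(w)=f(A_0w)$ satisfies $\|\Omega\nabla F\|\le\pi\sigma R/2$. Each $w_t=e^{t\Omega}w$ is standard Gaussian, and

$$f(Y)-f(Y')=\int_0^1\langle\Omega w_t,\nabla F(w_t)\rangle\,dt.$$

Jensen's inequality and Lemma A.1 complete the proof. $\square$

### A.3. Proof for Theorem 3.1

Fix $\theta$ and suppress it, together with $\rho_\theta$. Let $Y=T+h\xi$ and $Y'=T+\delta_h$. Then

$$\hat v(h)-\mu^\top\hat x(T)=\underbrace{\xi^\top\hat x(T)-\frac{V(Y)-V(T)}h}_{\text{(a)}}+\underbrace{\frac{\mathbb E[V(Y)-V(Y')\mid Z]}h}_{\text{(b)}}.$$

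Using each minimizer as a feasible point for the other problem gives

$$\xi^\top\hat x(Y)\le\frac{V(Y)-V(T)}h\le\xi^\top\hat x(T).$$

Hence (a) lies in $[0,\mathsf{SS}(\xi,h,\theta)]$.

The vectors $Y,Y'$ are jointly Gaussian. They have the same mean and the same covariance $(L+hI)\Sigma(L+hI)^\top$, as in GHR's Proposition 4.4. Moreover,

$$\|\mathrm{Cov}(Y-Y')\|=\|h(L\Sigma+\Sigma L^\top)+2h^2\Sigma\|\le4\kappa^2h.$$

The function $V$ is concave and $\sqrt n$-Lipschitz, because it is a minimum of affine functions with slopes in $[0,1]^n$. By Lemma 3.2 and conditional Jensen, (b) is sub-Gaussian with variance proxy $\pi^2\kappa^2n/h$. Jensen's inequality gives the same bound for an average over finitely many draws.

Therefore the absolute value of (b) exceeds $E_h$ with probability at most $\epsilon/K$. A union bound over $\Theta$ completes the proof. $\square$

### A.4. Proof for Corollary 3.3

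Apply Theorem 3.1 at each $h\in\mathcal H$ with failure probability $\epsilon/|\mathcal H|$. On the resulting event, $U_\theta=\min_h\{\hat v_\theta(h)+E_h\}$ satisfies

$$0\le U_\theta-\mu^\top x(Z,\theta)\le\min_{h\in\mathcal H}\{\mathsf{SS}(\xi,h,\theta)+2E_h\}$$

for every $\theta$. Now use $\mu^\top x(Z,\hat\theta)\le U_{\hat\theta}\le U_{\theta^{OR}}$. $\square$

## Appendix B: Section 4 Proofs

We use the standard bound $\mathbb P(\|g\|>\sqrt m+t)\le e^{-t^2/2}$ for $g\sim\mathcal N(0,I_m)$. Note also that $N\le5\sqrt d$ when $\gamma\ge1$.

### B.1. Proof for Lemma 4.2

**Choosing the window.** For any fixed $s$, the variable $\imath(s,y)$ is a sum of $d$ independent copies of $\beta U-\log\cosh(\beta U)$, where $U\sim\mathcal N(\beta,1)$. Each summand is a $2\beta$-Lipschitz function of $U$, so its variance is at most $1$. By Chebyshev's inequality,

$$\mathbb P\big(|\imath(s,y)-I_\beta d|\le2\sqrt d\big)\ge3/4.$$

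Cover this range by $N$ consecutive intervals of length $\gamma$. One of them, $[\tau,\tau+\gamma]$, has probability at least $3/(4N)$, and $|\tau-I_\beta d|\le2\sqrt d$.

Since $\gamma\le I_\beta d/10$ and $d$ is large, we have $2\gamma\le\tau\le d/2$. Put $M_0=\lfloor e^{\tau-2\gamma}\rfloor\ge\frac12e^{\tau-2\gamma}$. The total number of codewords satisfies

$$M=BM_0\le2e^{\tau+4\gamma}\le e^{2\beta^2d}=e^{\eta^2d/8}.$$

**Drawing the codebook.** Draw the $M$ codewords independently and uniformly. By Hoeffding's inequality, property (i) fails with probability at most $M^2e^{-\eta^2d/2}\le e^{-\eta^2d/4}$. Here a repeated codeword counts as a failure. Property (ii) holds for every codebook, since $2Me^{-\eta^2d/2}\le e^{-\eta^2d/4}$.

Let $s$ be a uniformly chosen entry of the codebook. Given $(s,y)$, every other entry $c'$ is uniform on $\{\pm1\}^d$, so $\mathbb E[e^{\imath(c',y)}\mid s,y]=1$. By Markov's inequality, the conditional probability that another entry of the same bin has $\imath(c',y)>\tau-\gamma$ is at most $M_0e^{-\tau+\gamma}\le e^{-\gamma}$. Also $\mathbb P(\|y\|>4\sqrt d)\le e^{-2d}$.

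It follows that, with the codebook random,

$$\mathbb P\big(\text{(i) holds and }y\in G_s\big)\ge\frac3{4N}(1-e^{-\gamma})-e^{-2d}-e^{-\eta^2d/4}\ge\frac1{2N}.$$

Some codebook therefore satisfies both (i) and (iii). $\square$

### B.2. Proof for Lemma 4.3

**Part (i).** We prove slightly more. Suppose $\|Z\|_\infty\le n+1$, and consider the regularized problem with cost vector $T(Z,\theta)+z$, where $\|z\|_\infty\le n$.

Write any $x\in\mathcal X$ as $(1-\lambda)x'+\lambda x''$, where $x'\in\mathcal X_\theta$ and $x''$ lies in the convex hull of the other policies' points. Because the tags are distinct, the term involving $\Gamma$ is at least $\Gamma\lambda$ larger at $x$ than at $x'$.

The rest of the objective is Lipschitz on the cube in the $\ell_\infty$ norm. Its Lipschitz constant is bounded independently of $\Gamma$, uniformly over these $Z,z,\theta$ and all weights in $[0,\rho]$. Take $\Gamma$ larger than that bound. Since $\|x-x'\|_\infty\le\lambda$, the point $x'$ is strictly better whenever $\lambda>0$. Hence every minimizer lies in $\mathcal X_\theta$.

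**Part (ii).** With probability at least $1-2ne^{-n^2/2}$, we have $\|\xi\|_\infty\le n$. On this event, both $x=\hat x(T(Z,\theta),\rho)$ and $x_h=\hat x(T(Z,\theta)+h\xi,\rho)$ lie in $\mathcal X_\theta$. For $\theta=0$ they coincide.

For $\theta=(j,a)$, the set $\mathcal X_\theta$ lies in a translate of a $(d+2)$-dimensional subspace that depends only on $j$. Let $\Pi_j$ be the orthogonal projection onto that subspace. Adding the strong-convexity inequalities for the two minimizers gives

$$\rho\|x-x_h\|^2\le h\,\xi^\top(x-x_h)\le h\|\Pi_j\xi\|\,\|x-x_h\|.$$

The diameter of $\mathcal X_\theta$ is at most $\alpha\sqrt n$. Therefore

$$\mathsf{SS}(\xi,h,\theta)\le\min\big\{h\|\Pi_j\xi\|^2/\rho,\ \ \alpha\sqrt n\,\|\Pi_j\xi\|\big\}.$$

With probability at least $1-ke^{-d}$, we have $\|\Pi_j\xi\|\le3\sqrt d$ for all $j$. Substituting the value of $\rho$ and using $b>n/(4d)$ proves the claim. $\square$

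### B.3. Proof for Lemma 4.4

By Lemma 4.3(i), $x(Z,\theta)$ is a finite mixture of options of $\theta$. Fix one such representation.

The regularization term varies by at most $\rho n\alpha^2/8=\alpha\gamma\sqrt b/8$ on $\mathcal X_\theta$. By (5), the mixture's score is therefore within $\beta\gamma/4$ of the best option's score. Consequently,

$$\text{options scoring at least }\gamma/2\text{ below the best have total weight at most }\beta/2\le\eta. \tag{7}$$

This is the only use of $\rho$, and it remains valid for smaller weights.

Write $y=y_j$. We have $\beta v^\top y-H(v)\le\Psi(y)$, with equality at $v_i=\tanh(\beta y_i)$. This choice of $v$ is allowed whenever $\|y\|\le4\sqrt d$, because then $\|v\|\le\beta\|y\|\le\eta\sqrt d$. After subtracting the common quantity $\Psi(y)$, the scores are as follows:

- committing to $c$ scores $\imath(c,y)$;
- hedging on $c$ scores at most $\frac12\big(\imath(c,y)+\tau+2\gamma\big)$, and some hedge attains this value if $\|y\|\le4\sqrt d$.

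For payoffs, note that $|v^\top s|\le\eta d$ for every allowed $v$. Every option pays at least $-2$, and commitments pay at most $0$. A hedge on $c$ pays at most $\eta$ if $|c^\top s|\le\eta d$. It pays between $(1-\eta)/2$ and $1$ if $c=s$.

**Part (i).** Let $y\in G_c$. The best hedge on $c$ beats every commitment by at least $\gamma/2$, since $\imath(c,y)\le\tau+\gamma$ and $c$ leads its bin. It beats every hedge on another codeword by at least $\gamma/2$, since that lead is at least $\gamma$. By (7), hedges on $c$ have total weight at least $1-\eta$. Thus

$$P_\theta(c)\ge(1-\eta)^2/2-2\eta\ge0.47.$$

**Part (ii).** If $s$ is remote, every option pays at most $\eta$.

**Part (iii).** Let $W(c)$ be the total weight of hedges on $c$, with $W(c)=0$ for $c\notin\mathcal C_a$. Lemma 4.2(i) gives $P_\theta(c)\le\eta+W(c)$. Hence $P_\theta(c)>1/4$ requires $W(c)>0.24$, which is possible for at most four codewords.

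If $c\in\mathcal C_a$ and $\imath(c,y)\ge\tau+3\gamma$, then committing to $c$ beats every hedge on $c$ by at least $\gamma/2$. By (7), $W(c)\le\eta$, so $c$ is not one of those codewords. $\square$

### B.4. Proof for Theorem 4.1

**Choosing parameters.** Set

$$\gamma=\frac\Lambda{48},\qquad d=\Big\lceil\max\Big\{\frac{r^2}{2000n},\ \frac{10\gamma}{I_\beta}\Big\}\Big\rceil,\qquad\alpha=\frac{I_\beta^{3/2}}{864}.$$

In both cases $\Lambda\ge\log n$, so $\gamma$ and $d$ are as large as needed once $n_0$ is large. For small enough $c_0$, we have $d\le n/48$, and hence $b\ge16$. The assumptions give $r^2/n\ge\Lambda$, so

$$\frac{r^2}{2000n}\le d\le\frac{r^2}{I_\beta n}.$$

In particular, $\Delta\ge\alpha\beta\sqrt{nd}/4\ge\alpha\beta r/180$. We take $c_0\le\alpha\beta/900$, so that $\Delta/5\ge c_0r$.

**Verifying stability.** Since $r^3\le nS\Lambda$,

$$\frac{18\alpha\sqrt n\,d^{3/2}}\gamma\le\frac{864\,\alpha}{I_\beta^{3/2}}\cdot\frac{r^3}{n\Lambda}\le S,\qquad3\alpha\sqrt{nd}\le r.$$

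Below we use $k\le12N\le60\sqrt d$. Since $d\ge4\Lambda$, the failure probability in Lemma 4.3(ii) is at most $e^{-d/2}\le\epsilon^2\le\epsilon/2$. This proves (4).

**Part (i).** Take $k=12N$ and $B=\lceil e^{6\gamma}\rceil$. Here $\Lambda\le2\log K$ and $d\le n\le K$, so

$$|\Theta|=kB+1\le120K^{3/4}+1\le K.$$

For small $c_0$, we also have $K\le e^{c_0n}\le2^{n/4}$, so there are enough tags.

*Step 1: The subspaces fit.* If $N=1$, then $k=12<b$. If $N\ge2$, then $d>\gamma^2/16$ and $k\le96\sqrt d/\gamma$. For large $n$, the first inequality forces the first term in the definition of $d$ to be the larger one. Hence $d\le r^2/(1000n)$. Using $S\le n^{3/2}/\log n$,

$$\frac bk\ge\frac{n\gamma}{384\,d^{3/2}}\ge\frac{1000^{3/2}}{384\cdot48}\cdot\frac{n^{3/2}}S\ge\log n. \tag{8}$$

*Step 2: The prior.* Draw $s_1,\dots,s_k$ independently. Each is uniform on $\mathcal C$ with probability $1/2$, and uniform on $\{\pm1\}^d$ otherwise.

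We check that $\mu\in[-1,1]^n$ with high probability. The penalty entries are at most $4\beta$. If $N=1$, the signal entries are at most $12\beta$ in absolute value.

If $N\ge2$, multiply the $w_j$ by independent random signs. Given the $s_j$, each signal entry is $\beta/\sqrt b$ times a sum of $k$ independent signs. By Hoeffding's inequality and (8),

$$\mathbb P(\|\mu\|_\infty>1)\le2n\,e^{-b/(2\beta^2k)}\le1/n.$$

Fix signs for which this bound holds under the prior alone. The event $\mathcal A=\{\|\mu\|_\infty\le1,\ \|\xi\|_\infty\le n\}$ then has probability at least $1-2/n$.

*Step 3: The oracle earns at least $0.47$.* By Lemma 4.2(iii), the independent events $\{s_j\in\mathcal C,\ y_j\in G_{s_j}\}$ each have probability at least $1/(4N)$. At least one occurs with probability at least $1-e^{-3}$. When one occurs and $\mathcal A$ holds, Lemma 4.4(i) gives a policy with payoff at least $0.47$.

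*Step 4: Any rule earns at most $1/4$.* The posterior of $s_j$ given $Z$ depends only on $y_j$. A codeword has prior mass at most $1/M$, where $M=|\mathcal C|\ge\frac12e^{\tau+4\gamma}$. The marginal density of $y_j$ is at least $q/2$. Therefore

$$\mathbb P(s_j=c\mid Z)\le\frac{2e^{\imath(c,y_j)}}M\le4e^{-\gamma}\qquad\text{whenever }\imath(c,y_j)<\tau+3\gamma.$$

Condition on $Z$, with $\|Z\|_\infty\le n+1$, and on the rule's internal randomness. If the rule selects policy $0$, its payoff is $1/4$. If it selects $(j,a)$, then Lemma 4.4(iii) shows that the conditional probability that $s_j$ is a codeword and the payoff exceeds $1/4$ is at most $16e^{-\gamma}$.

A remote $s_j$ gives payoff at most $0.01$. By Lemma 4.2(ii), the unconditional probability that some $s_j$ is neither a codeword nor remote is at most $ke^{-\eta^2d/4}$.

*Step 5: Combining.* With probability at least

$$1-e^{-3}-2/n-16e^{-\gamma}-ke^{-\eta^2d/4}\ \ge\ 0.9,$$

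we have $\mu\in[-1,1]^n$ and regret at least $(0.47-0.25)\Delta\ge\Delta/5$. Averaging over the prior, some fixed $\mu\in[-1,1]^n$ has regret at least $\Delta/5$ with probability at least $0.9$.

**Part (ii).** Take $k=B=1$, so that $\Theta=\{0,(1,1)\}$. Every choice of $s=s_1$ gives $\mu\in[-1,1]^n$. Write $y=y_1$, and let $\psi(y)$ be the conditional probability, given $y$, that the rule selects $(1,1)$. This function does not depend on $s$.

Define

$$q_1(y)=\frac1{M_0}\sum_{c\in\mathcal C}\mathbb I\{y\in G_c\}\,e^{\imath(c,y)}q(y).$$

There is only one bin, so the sets $G_c$ are disjoint. Hence $q_1\le2e^{3\gamma}q$. Lemma 4.2(iii) gives $\int q_1\ge1/(2N)$, so at least one of the following cases holds.

*Case 1: $\int(1-\psi)q_1\ge1/(4N)$.* Draw $s$ uniformly from $\mathcal C$. With probability at least $1/(4N)$, we have $y\in G_s$ and the rule selects policy $0$. On $\mathcal A$, it earns $1/4$ while the other policy earns at least $0.47$.

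*Case 2: $\int\psi q_1\ge1/(4N)$.* Draw $s$ uniformly from $\{\pm1\}^d$. The rule selects $(1,1)$ with probability $\int\psi q\ge e^{-3\gamma}/(8N)$. If $s$ is remote and $\mathcal A$ holds, it earns at most $0.01$ while policy $0$ earns $1/4$.

In either case there is a fixed $s$ at which, with probability at least

$$\frac{e^{-3\gamma}}{8N}-e^{-\eta^2d/4}-2ne^{-n^2/2}\ \ge\ \frac{e^{-3\gamma}}{16N},$$

the event $\mathcal A$ holds and the regret is at least $\Delta/5$. The inequality uses $\gamma\le\eta^2d/160$, $N\le5\sqrt d$, and that $d$ is large. Since $\Lambda\le2\log(1/\epsilon)$ and $d\le n\le1/\epsilon$, the right side is at least $\epsilon^{5/8}/80$. This exceeds $\epsilon$ for large $n$.

Finally, consider any estimate of the cost of policy $(1,1)$ alone. Select that policy exactly when the estimate is below $\frac12\beta d\sqrt b-\Delta/4$, which is the cost of policy $0$ on $\mathcal A$. On the event just found, this rule chooses wrongly between two costs at least $\Delta/5$ apart. The estimate must then be in error by at least $\Delta/5$. $\square$

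## Appendix C: Remaining Proofs

### C.1. Proof for Theorem 2.3

Apply Theorem 3.1 with failure probability $\epsilon/2$ and $h=(n\Lambda/S^2)^{1/3}\le1$. Since $\log(4K/\epsilon)\le3\Lambda$, on a stable instance the uniform error is at most

$$Sh+\pi\sqrt{6n\Lambda/h}=(1+\pi\sqrt6)(nS\Lambda)^{1/3}\le9(nS\Lambda)^{1/3}$$

with probability at least $1-\epsilon$. The zero estimator always has error at most $n$. Hence $\mathsf{Err}\le9r$.

Selecting the policy with the smallest estimate gives $\mathsf{Reg}\le2\,\mathsf{Err}$. The lower bound follows from Theorem 4.1(ii) if $K\le1/\epsilon$, and from Theorem 4.1(i) otherwise. $\square$

### C.2. Proofs for Corollaries 5.1 and 5.2

The regret argument for Theorem 4.1(i) depends on the regularization weight only through Lemmas 4.3(i) and 4.4. It therefore remains valid when the weight is decreased.

For Corollary 5.1, take $K=n$, $\epsilon=1/2$ and $S=n^{3/2}/\log n$. Then $r\ge n^{5/6}$. Decrease the weight to zero.

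For Corollary 5.2(i), the strong-convexity argument in Appendix B.2, without the projection, gives $\mathsf{SS}\le h\|\xi\|^2/\rho$. Apply Theorem 3.1 with $h=(\rho^2\log K/n)^{1/3}\le1$, and select the smallest estimate.

For Corollary 5.2(ii), take $\epsilon=1/2$ and $S=n^2/\Lambda$. Then $\sqrt{n\Lambda}\le S\le n^{3/2}/\log n$ and $r=n$. The weight in the construction is $\gamma\sqrt b/(\alpha n)\ge\Lambda/n$. Decrease it to $(\log K)/n$. $\square$
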